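# The Complexity of Connectedness and Duality Gaps in Multiple Objective Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of deciding whether a nondominated set is connected is determined for polynomial programs with a compact feasible set, a fixed number of criteria, and objectives and constraints of any fixed degree at least two. With two criteria the problem is $\forall\exists\mathbb R$-complete, and detecting an augmented duality gap is $\exists\forall\mathbb R$-complete, even for one quartic and one linear criterion on a cube. For two quadratic criteria and linear constraints the problem is $\Pi_2^p$-complete. With three or more criteria it is PSPACE-complete, even if the program is linear except for one concave square in one objective. Consequently, unless $\exists\forall\mathbb R=\mathrm{PSPACE}$, no efficiently constructed family of single objective polynomial programs characterizes connectedness or disconnectedness beyond two criteria, even when its real parameters may be chosen freely.

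**Key words:** Nonconvex, nondominated set, connectedness, augmented duality gap, polynomial programming, theory of the reals, PSPACE.

## 1. Introduction

When the nondominated set of a multiple objective program is connected, the available compromises form a single piece. When it is not, a method that follows trade-offs continuously may miss whole families of solutions. Sufficient conditions for connectedness were given by Naccache (1978) under convexity, and by Warburton (1983), Luc (1987), and Benoist (1998) under forms of quasiconvexity. Hieu (2026) recently treated convex polynomial programs without boundedness. For nonconvex polynomial programs, Magron *et al.* (2014) approximate the nondominated set by semidefinite relaxations, and van Rooij *et al.* (2026) compute an algebraic set containing it.

TenHuisen and Wiecek (1997) approached connectedness through duality. For bicriteria programs they introduced the augmented duality gap, related it to disconnectedness, and showed how to detect it by comparing an $\varepsilon$-constraint problem with a quadratic Lagrangian dual. They proposed extending this approach to more criteria. Their work raises two questions. How hard is it to decide whether such a gap exists at some level $\varepsilon$? Can dual problems, or any other scalarizations, characterize connectedness when there are more than two criteria?

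The closest complexity results concern sets of growing dimension. PSPACE-hardness of connectivity questions for such sets goes back to Reif (1979), and polynomial space algorithms to Canny (1988). Problems complete for the second level of the theory of the reals include surjectivity (Bürgisser and Cucker, 2009) and the Hausdorff distance (Jungeblut *et al.*, 2024; Schaefer and Štefankovič, 2024). These hardness results do not apply directly here. A nondominated set lies in a space of fixed dimension, and with two criteria it lies on a monotone curve. We know of no earlier classification of its connectedness.

This paper answers both questions for polynomial programs with compact feasible sets. The number of criteria and the degree are fixed, while the number of variables is part of the input. Deciding connectedness is complete for the following classes.

| Data | Two criteria | Three or more criteria |
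|---|---|---|
| Quadratic objectives, linear constraints | $\Pi_2^p$ | PSPACE |
| Objectives of degree $d\ge4$, linear constraints | $\forall\exists\mathbb R$ | PSPACE |
| Objectives and constraints of degree $d\ge2$ | $\forall\exists\mathbb R$ | PSPACE |

Linear programs always have connected nondominated sets. The lower bounds in the first row already hold when the square of one linear function is subtracted from one linear objective. The last column shows that the proposed extension cannot yield a complete test unless $\exists\forall\mathbb R=\mathrm{PSPACE}$. By a recent preprint (OpenAI, 2026), on which none of our proofs depends, that equality would place PSPACE in a fixed level of the counting hierarchy. In contrast, the existence of a classical duality gap is $\exists\forall\mathbb R$-complete in both cases of the last row.

Several known devices enter the proofs. Generic numbers are produced by repeated squaring, as in Koiran (1999), and a penalized squaring chain appears in Schaefer and Štefankovič (2024). Lemma 3.2 is in the spirit of the generic finiteness results of Drusvyatskiy *et al.* (2016). Enforcing binary values by one concave square is an idea of Pardalos and Vavasis (1991). The planar networks in Section 5 adapt the series-parallel simulation of formulas (see Allender *et al.*, 2009) to succinctly described graphs (Papadimitriou and Yannakakis, 1986).

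Section 2 fixes terminology and quotes the results that are needed. Section 3 reduces a quantified real sentence to a comparison of two finite sets of numbers. Section 4 applies this reduction to bicriteria programs. Programs with one concave square, and with three or more criteria, are studied in Section 5. An example is given in Section 6 and conclusions in Section 7.

## 2. Formulations and Definitions

For fixed integers $m\ge2$ and $d$, consider

$$\begin{aligned}\mathrm{MOP}(m,d):\quad&\text{minimize}\quad F(x)=(f_1(x),\dots,f_m(x))\\&\text{subject to}\quad x\in X:=\{x\in[-R,R]^n: g_l(x)\le0\text{ for all }l\},\end{aligned}$$

where the $f_i$ and the finitely many $g_l$ are polynomials of degree at most $d$. Their rational coefficients and $R$ are given in binary. We write $Y:=F(X)$ and $I:=[0,1]$. Vectors are compared componentwise.

DEFINITION 2.1. A point $y\in Y$ is *nondominated* if $y'\in Y$ and $y'\le y$ imply $y'=y$. The set of these points is $Y_E$. Connectedness has its topological meaning, and the empty set is connected.

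For $\varepsilon=(\varepsilon_2,\dots,\varepsilon_m)$, the problem $P(\varepsilon)$ minimizes $f_1$ over $X$ subject to $f_j\le\varepsilon_j$ for $j\ge2$. With the constraints $f_j=\varepsilon_j$ instead, the optimal value is the *lower envelope* $\mathrm{env}(\varepsilon)$. By the minimax theorem, the classical Lagrangian dual of $P(\varepsilon)$ has the value

$$\min\{y_1: y\in\operatorname{conv}Y,\ y_j\le\varepsilon_j\text{ for }j\ge2\}.\tag{1}$$

DEFINITION 2.2. There is a *duality gap* at $\varepsilon$ if $P(\varepsilon)$ is feasible and its value exceeds (1). For $m=2$, following TenHuisen and Wiecek (1997), the gap is *augmented* if $\mathrm{env}(t_1)<\mathrm{env}(t_2)$ for some $t_1,t_2\in f_2(X)$ with $t_1<t_2\le\varepsilon$.

The class $\exists\forall\mathbb R$ consists of the problems reducible in polynomial time to the truth of sentences $\exists w\,\forall z\,\phi(w,z)$. Here $w,z$ are real vectors and $\phi$ is a Boolean combination of polynomial inequalities with integer coefficients. The complementary class is $\forall\exists\mathbb R$. Both lie in PSPACE, and they contain their Boolean counterparts $\Sigma_2^p$ and $\Pi_2^p$, respectively.

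DEFINITION 2.3. A *scalarization test* for a property of programs is a polynomial time algorithm that attaches to each program

i. a list of single objective programs whose data are polynomials of bounded degree in their variables and in a real parameter vector $\lambda$, and

ii. a Boolean combination $\Psi(\lambda)$ of assertions that a listed program has a feasible point with nonpositive, or with negative, objective value,

such that the property holds if and only if $\Psi(\lambda)$ is true for some $\lambda$.

The vector $\lambda$ may contain levels, multipliers, penalty parameters, and thresholds. Thus comparisons between $\varepsilon$-constraint problems and quadratic Lagrangians are covered. Each assertion in (ii) is existential, so a property with a scalarization test belongs to $\exists\forall\mathbb R$.

The following published results will be used.

THEOREM 2.1 (Schaefer and Štefankovič, 2024, Corollary 1.3 and Section 2.3). *It is $\exists\forall\mathbb R$-complete to decide sentences*

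$$\exists w\in I^n\ \ \forall z\in I^k:\quad p(w,z)>0,\tag{2}$$

*where $p$ is an integer polynomial whose degree is bounded by a suitable absolute constant.*

THEOREM 2.2 (Renegar, 1992; see also Basu *et al.*, 2006). *Consider formulas over the reals with bounded degree and a bounded number of quantifier alternations. There is a constant $c$ such that a formula of length $L$ has a quantifier-free equivalent whose integer polynomials have number, degrees, and coefficient bit lengths at most $2^{L^c}$. It can be computed in parallel time polynomial in $L$.*

THEOREM 2.3 (Kozen and Yap, 1985). *In fixed dimension, a decomposition into connected cells on which given polynomials have constant signs, together with the adjacencies of the cells, can be computed in polylogarithmic parallel time with polynomially many processors.*

THEOREM 2.4 (Grigoriev and Pasechnik, 2005). *For a fixed number of rational quadratic equations, one can compute in polynomial time a set of solutions meeting every connected component of the real solution set. The points are given by real univariate representations, so signs of rational affine functions at them can be found in polynomial time.*

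THEOREM 2.5 (Vavasis, 1990; Contesse, 1980). *A rational quadratic $f$ on a nonempty rational polytope has a rational global minimizer of polynomial bit length. A point $x$ is a local minimizer if and only if every feasible direction $h$ satisfies $\nabla f(x)\cdot h\ge0$, and satisfies $h^T\nabla^2f\,h\ge0$ when $\nabla f(x)\cdot h=0$.*

## 3. Reduction to Finitely Many Levels

A bicriteria program has only one level parameter, whereas the first quantifier in (2) ranges over $n$ real variables. In this section these variables are replaced by a single one taking finitely many values.

Call a formula *short* if its length is polynomial in that of (2), and its degrees and number of quantifier alternations are bounded by absolute constants. Let $\kappa_j:=2^{-2^j}$. These numbers are defined within $I$ by

$$2\kappa_0=1,\qquad \kappa_j=\kappa_{j-1}^2.\tag{3}$$

LEMMA 3.1. *Let $\Phi(e)$, $e\in\mathbb R^N$, be a short formula that is true on a dense subset of $(0,\delta)^N$ for some $\delta>0$. From the length of $\Phi$ one can compute a polynomially bounded integer $K\ge1$ such that $\Phi(\kappa_K,\kappa_{2K},\dots,\kappa_{NK})$ is true. If $N=1$, then $\Phi$ is true on all of $(0,\kappa_K]$.*

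*Proof.* Use Theorem 2.2 to choose $D=2^K$ so that the nonzero polynomials $Q$ in a quantifier-free equivalent of $\Phi$ have degrees less than $D$ and coefficients of absolute value less than $2^{D-1}$.

Put $\gamma(s):=(s,s^D,\dots,s^{D^{N-1}})$. Distinct monomials of $Q$ become distinct powers of $s$ in $Q(\gamma(s))$. For $0<s\le2^{-D}$ the lowest term is larger in absolute value than all others together, so $Q(\gamma(s))\ne0$.

This arc of $\gamma$ therefore lies in one connected component of the open set where no $Q$ vanishes. The truth value of $\Phi$ is constant on that component. The component is open and meets $(0,\delta)^N$, so the value is true. Finally, $\gamma(2^{-D})=(\kappa_K,\dots,\kappa_{NK})$. ■

Numbers supplied by Lemma 3.1 may occur in later short formulas, where they are defined by (3). The lemma is applied four times in all, so lengths remain polynomial.

Let $h(w):=\min\{p(w,z):z\in I^k\}$. For $c\in\mathbb R^n$, let $W(c)$ be the set of tuples $(w,z^0,\dots,z^n,\mu_0,\dots,\mu_n)$, with all coordinates in $I$, such that for all indices $i,j,l$,

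$$\sum_j\mu_j=1,\qquad p(w,z^j)=p(w,z^0),\tag{4}$$

$$z^j_l(1-z^j_l)\,\frac{\partial p}{\partial z_l}(w,z^j)=0,\tag{5}$$

$$w_i(1-w_i)\Big(\sum_j\mu_j\frac{\partial p}{\partial w_i}(w,z^j)-c_i\Big)=0.\tag{6}$$

Let $C(c)$ be the projection of $W(c)$ on the $w$-coordinates. The points $z^j$ are only required to be critical on their faces, so this definition needs no universal quantifier.

LEMMA 3.2. *Every maximizer of $h(w)-c\cdot w$ on $I^n$ belongs to $C(c)$. For almost every $c$, the set $C(c)$ is finite.*

*Proof.* Let $w$ be a maximizer, let $J:=\{i:0<w_i<1\}$, and let $T$ be the compact set of minimizers of $p(w,\cdot)$. Every point of $T$ satisfies (5).

Suppose that $c_J$ is not in the convex hull of the vectors $\nabla_{w_J}p(w,z)$, $z\in T$. Strict separation gives a direction $a$ supported on $J$ with

$$\min_{z\in T}(\nabla_wp(w,z)-c)\cdot a>0.$$

By Danskin's formula, this number is the directional derivative of $h(w)-c\cdot w$ along $a$, which contradicts maximality. Hence $c_J$ is in the convex hull. Carathéodory's theorem now supplies $z^j\in T$ and $\mu_j$ satisfying (4) and (6).

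For the second statement, consider the semialgebraic set of all $(c,w,z^0,\dots,z^n,\mu)$ with $(w,z^0,\dots,z^n,\mu)\in W(c)$. Partition it into finitely many smooth semialgebraic manifolds $\mathcal M$ such that, on each, every coordinate $w_i$ and $z^j_l$ is identically $0$, identically $1$, or always in $(0,1)$.

Let $\nu:=p(w,z^0)$ on $\mathcal M$. By (5), the form $\nabla_zp(w,z^j)\cdot dz^j$ vanishes on $\mathcal M$. Thus (4) gives

$$d\nu=\nabla_wp(w,z^j)\cdot dw\qquad\text{for every }j.$$

Multiplying by $\mu_j$, summing, and using (6), we obtain $d\nu=c\cdot dw$. Exterior differentiation yields

$$\sum_i dc_i\wedge dw_i=0\quad\text{on }\mathcal M.\tag{7}$$

By Sard's theorem, almost every $c$ is a regular value of the projection to the $c$-coordinates on every $\mathcal M$. Fix such a $c$ and a point of its fiber. Let $a$ be tangent to the fiber and let $b$ be any vector tangent to $\mathcal M$. Since $dc(a)=0$, equation (7) gives $dc(b)\cdot dw(a)=0$. The vector $dc(b)$ is arbitrary by regularity, so $dw(a)=0$.

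Therefore $w$ is constant on each connected component of the fiber. There are finitely many components, because the fiber is semialgebraic. ■

THEOREM 3.1. *From (2) one can compute in polynomial time a system of rational quadratic equations whose solution set $V$ in a cube $I^N$ has three coordinates $\tau,\ell,\theta$ with the following properties. Let*

$$A:=\tau(V),\qquad B:=\tau(V\cap\{\ell=0\}).$$

i. *$A$ is finite and $0\in B\subseteq A\subseteq[0,1/2]$.*

ii. *On $V$, the coordinate $\theta$ equals a constant $\theta^*>0$, and $(a-a')^2>\theta^*$ for distinct $a,a'\in A$.*

iii. *Sentence (2) is true if and only if $A\ne B$.*

*Proof.* Let $\Phi(c)$ state that $C(c)$ is finite and that, if (2) is true, then $h>0$ at some point of $C(c)$. This formula is short, since a bounded set is finite exactly when the distances between its distinct points have a positive lower bound.

If $\max h>0$ and $c$ is small, every maximizer of $h(w)-c\cdot w$ has $h(w)>0$. By Lemma 3.2, $\Phi$ therefore holds for almost all small $c$. Lemma 3.1 supplies a vector $c^*$ satisfying $\Phi$. The set $C:=C(c^*)$ is finite and nonempty.

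Apply Lemma 3.1 again to obtain a positive vector $e^*$ such that $\sum_i e^*_i\le1/4$ and $w\mapsto e^*\cdot w$ is injective on $C$. Let $H$ be one plus the sum of the absolute values of the coefficients of $p$. Take the equations (3) for $c^*$ and $e^*$, the equations of $W(c^*)$, and

$$\omega(1-\omega)=0,\qquad \tau=\omega\left(\tfrac14+e^*\cdot w\right),\qquad H\ell-\omega p(w,z)=2Hs,$$

with new variables $z\in I^k$ and $\omega,\tau,\ell,s\in I$.

The last equation can be solved for $s$ exactly when $H\ell\ge\omega p(w,z)$, which always holds for $\ell=1$. Hence

$$A=\{0\}\cup\{\tfrac14+e^*\cdot w:w\in C\},$$

$$B=\{0\}\cup\{\tfrac14+e^*\cdot w:w\in C,\ h(w)\le0\}.$$

This proves (i) and (iii). A third application of Lemma 3.1 gives $\theta^*$ as in (ii), and its defining chain is added to the system.

All equations have bounded degree. They become quadratic after new variables are introduced for products, whose values again lie in $I$. ■

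## 4. Two Criteria and the Augmented Duality Gap

We first describe disconnectedness in a form that gives the upper bounds. Until Theorem 4.2, $m=2$ and $\{i,j\}=\{1,2\}$.

DEFINITION 4.1. A point $y\in Y_E$ is a *plateau point for criterion $i$* if $y_i>\min_Xf_i$ and, for some $\delta>0$, no $x\in X$ satisfies both $f_i(x)<y_i$ and $f_j(x)\le y_j+\delta$.

LEMMA 4.1. *$Y_E$ is disconnected if and only if it contains a plateau point.*

*Proof.* $(\Leftarrow)$ A plateau point $y$ dominates every outcome whose $j$th coordinate lies in $(y_j,y_j+\delta]$. The lexicographic minimum of $(f_i,f_j)$ is nondominated and has $j$th coordinate greater than $y_j+\delta$. Thus $Y_E$ is disconnected.

$(\Rightarrow)$ Suppose that $X\ne\emptyset$ and there is no plateau point. Let $v(\varepsilon)$ be the value of $P(\varepsilon)$. By compactness, $v$ is lower semicontinuous. It is also nonincreasing, and hence right continuous. Let $\varepsilon_-:=\min f_2$, and let $\varepsilon_+$ be the least level at which $v=\min f_1$.

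If $v(\varepsilon)=v(\varepsilon')$ with $\varepsilon_-\le\varepsilon<\varepsilon'\le\varepsilon_+$, the lexicographically optimal outcome of $P(\varepsilon)$ is a plateau point for criterion 1. So $v$ is strictly decreasing on this interval, and

$$Y_E=\{(v(\varepsilon),\varepsilon):\varepsilon_-\le\varepsilon\le\varepsilon_+\}.$$

If the left limit of $v$ at some $\varepsilon>\varepsilon_-$ exceeded $v(\varepsilon)$, then $(v(\varepsilon),\varepsilon)$ would be a plateau point for criterion 2. Thus $v$ is continuous and $Y_E$ is connected. ■

We now build a lower envelope from two branches. The first decreases everywhere. The second has a narrow well at every point of $A$, and the well reaches below the first branch exactly at the points of $A\setminus B$.

Let $Q(u)$, $u\in I^N$, be the sum of the squares of the quadratics in Theorem 3.1. Recall that $\tau,\ell,\theta$ are coordinates of $u$. For $t,\sigma\in I$ put

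$$G_\eta(t,\sigma,u):=Q(u)+(1-\sigma)\ell+\sigma(t-\tau)^2+\eta\big[4(1-t)+(t-\tau)^2+\sigma\theta\big].\tag{8}$$

For $\eta>0$, let $\psi_\eta(t):=\eta^{-1}\min_{\sigma,u}G_\eta(t,\sigma,u)$.

LEMMA 4.2. *One can compute a polynomially bounded $K\ge1$ with the following properties. If $A=B$, then $\psi_\eta$ is strictly decreasing on $I$ for all $\eta\in(0,\kappa_K]$. If $A\ne B$, there are $0\le t_1<t_2<1$ such that, for all $\eta\in(0,\kappa_K]$,*

$$\psi_\eta(t_1)<\psi_\eta(t_2),\qquad \psi_\eta(1)<\psi_\eta(t)\ \text{ for }0\le t\le t_2.\tag{9}$$

*Proof.* Since (8) is affine in $\sigma$, we have $\psi_\eta=\min\{\psi^0_\eta,\psi^1_\eta\}$, where

$$\psi^0_\eta(t)=4(1-t)+\min_u\big[(Q(u)+\ell)/\eta+(t-\tau)^2\big],$$

$$\psi^1_\eta(t)=4(1-t)+\min_u\big[(Q(u)+(t-\tau)^2)/\eta+(t-\tau)^2+\theta\big].$$

Both are nonincreasing in $\eta$. The function $\psi^0_\eta$ is strictly decreasing in $t$, being a minimum of functions with derivative at most $-2$.

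Write $d_A,d_B$ for the distances to $A,B$. By compactness and Dini's theorem, as $\eta\downarrow0$,

$$\psi^0_\eta(t)\uparrow4(1-t)+d_B(t)^2\quad\text{uniformly on }I.$$

Deleting the term $(t-\tau)^2/\eta$ shows in the same way that $\psi^1_\eta$ is bounded below by functions converging uniformly to $4(1-t)+d_A(t)^2+\theta^*$. Moreover, $\psi^1_\eta(t)\to\infty$ for $t\notin A$, while

$$\psi^1_\eta(t)\le4(1-t)+\theta^*\quad\text{for all }t\in A,\ \eta>0.\tag{10}$$

*Case 1* $(A=B)$. For all small $\eta$ we have $\psi^1_\eta>\psi^0_\eta$ on $I$. Hence $\psi_\eta$ is strictly decreasing.

*Case 2* $(A\ne B)$. Take $t_1\in A\setminus B$. Since $d_B(t_1)^2>\theta^*$, there is $t_2\in(t_1,3/4)\setminus A$ with

$$4(1-t_2)+d_B(t_2)^2>4(1-t_1)+\theta^*.$$

For all small $\eta$, therefore,

$$\psi_\eta(t_2)>4(1-t_1)+\theta^*.\tag{11}$$

Let $\Phi(\eta)$ state that $\psi_\eta$ is strictly decreasing if $A=B$, and that (11) holds for some $t_1\in A$ and $t_2\in(t_1,3/4)$ if $A\ne B$. This short formula is true for all small $\eta>0$. Lemma 3.1 gives $K$ such that it is true on $(0,\kappa_K]$.

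In Case 2, choose $t_1,t_2$ for $\eta=\kappa_K$. By monotonicity in $\eta$, the same points satisfy (11) for every smaller $\eta>0$. Together with (10), this gives the first inequality in (9). The second follows from

$$\psi_\eta(1)\le d_B(1)^2\le1<4(1-t)\le\psi_\eta(t)\qquad(t<3/4).\quad■$$

The number $\kappa_K$ has too many digits to be a coefficient. We therefore let the minimization produce a suitable $\eta$. Introduce $\xi_1,\dots,\xi_K\in I$, set $\xi_0:=1/4$, and define on the cube of all $(t,\sigma,u,\xi)$ the criteria

$$f_1:=\sum_{l=1}^K(\xi_l-\xi_{l-1}^2)^2+G_{\xi_K^2}(t,\sigma,u),\qquad f_2:=t.\tag{12}$$

The degree of $f_1$ is four.

LEMMA 4.3. *For fixed $t$, every minimizer of $f_1$ satisfies $0<\xi_K^2\le\kappa_K$. Consequently, if $\psi_\eta(t)<\psi_\eta(t')$ for all $\eta\in(0,\kappa_K]$, then $\mathrm{env}(t)<\mathrm{env}(t')$.*

*Proof.* Suppose that some $\xi_l$ vanishes at a minimizer, and take the least such $l$. Then $\partial f_1/\partial\xi_l=-2\xi_{l-1}^2<0$, which contradicts minimality.

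Let $\bar\xi_l:=4^{-2^l}$ and $\rho:=\bar\xi_K$. Choosing $\xi=\bar\xi$, $\sigma=0$, and $u\in V$ with $\ell=0$ gives $f_1\le5\rho^2$. All terms in (8) and (12) are nonnegative, so a minimizer satisfies $|\xi_l-\xi_{l-1}^2|\le3\rho$ for every $l$.

Now $3K\rho\le1/4$, and squaring is increasing and $1$-Lipschitz on $[0,1/2]$. Induction gives $\xi_l\le\bar\xi_l+3l\rho\le1/2$. Hence

$$\xi_K^2\le(3K+1)^2\rho^2\le\rho\le\kappa_K.$$

For the last statement, take a minimizer at $t'$, keep its vector $\xi$, and minimize over $(\sigma,u)$ at $t$. The value of $f_1$ strictly decreases. ■

THEOREM 4.1. *For $\mathrm{MOP}(2,d)$ with $d\ge2$, deciding whether $Y_E$ is connected is $\forall\exists\mathbb R$-complete, and deciding whether an augmented duality gap exists at some $\varepsilon$ is $\exists\forall\mathbb R$-complete. Both statements also hold for programs on a unit cube with $f_1$ quartic and $f_2$ a coordinate.*

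*Proof.* The existence of a plateau point is an $\exists\forall$ statement, so Lemma 4.1 gives the first upper bound. By (1), a duality gap is witnessed by $\varepsilon$, a feasible point of $P(\varepsilon)$, and a convex combination $y$ of three outcomes such that $y_2\le\varepsilon$ and $y_1<f_1(x)$ for all feasible $x$ of $P(\varepsilon)$. Augmentation is witnessed by two more points, whose membership in the lower envelope is a universal condition. This gives the second upper bound.

For hardness, use (12). If (2) is false, then $A=B$. By Lemmas 4.2 and 4.3, the continuous function $\mathrm{env}$ is strictly decreasing. Thus $Y_E$ is its graph and is connected, and no gap is augmented.

If (2) is true, the inequalities (9) hold for $\mathrm{env}$. The value of $P(t_2)$ is then $\mathrm{env}(t')$ for some least $t'<t_2$, and it exceeds $\mathrm{env}(1)$. So $(\mathrm{env}(t'),t')$ is a plateau point and $Y_E$ is disconnected. The chord from this point to $(\mathrm{env}(1),1)$ shows that (1) is smaller than $\mathrm{env}(t')$ at $\varepsilon=t_2$. This gap is augmented because $\mathrm{env}(t_1)<\mathrm{env}(t_2)$.

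Finally, introduce a variable and a quadratic equation for each product of two variables. This turns (12) into an instance of $\mathrm{MOP}(2,2)$ with the same outcomes. ■

For comparison with Section 5, the complexity of the classical gap does not depend on the number of criteria.

THEOREM 4.2. *For $\mathrm{MOP}(m,d)$ with $m\ge2$ and $d\ge2$, deciding whether a duality gap exists at some $\varepsilon$ is $\exists\forall\mathbb R$-complete.*

*Proof.* Membership follows as above, with $m+1$ outcomes. For hardness, let $\gamma(a):=((1-a)^2,a)$ and consider

$$X=\{(u,u',\lambda)\in V\times V\times I:\lambda(1-\lambda)(\ell+\ell')=0\},\qquad F=\lambda\gamma(\tau)+(1-\lambda)\gamma(\tau').$$

Then $Y$ consists of $\gamma(A)$ and all chords between points of $\gamma(B)$. For $\varepsilon\ge0$, the minimum (1) is attained at a unique point, which lies on the polygonal line through consecutive points of $\gamma(A)$.

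If $A=B$, this line lies in $Y$ and there is no gap. Otherwise take $a\in A\setminus B$ and its predecessor $a'$ in $A$. By strict convexity of the parabola, the open edge from $\gamma(a')$ to $\gamma(a)$ misses $Y$. Since $Y$ is compact, there is a gap at each $\varepsilon\in(a',a)$.

Product variables reduce the degree to two, and any further criteria are taken to be zero. ■

## 5. One Concave Square and the Third Criterion

DEFINITION 5.1. A program has *one concave square* if $X$ is a polytope, $f_2,\dots,f_m$ are linear, and $f_1$ is a linear function minus a positive multiple of the square of a linear function.

Let $r:=m-1$. A *cell* is a lattice point or a unit segment joining two lattice points. A *grid set* is a union $\Gamma\subseteq[0,L]^r$ of cells with $0\in\Gamma$, where $L$ is a positive integer.

A *presentation* of $\Gamma$ consists of integer linear maps $\alpha,\beta:\mathbb R^N\to\mathbb R^r$ and integer affine functions $c_l$. They must be such that $\Gamma$ is the union of the cells $\{t:\alpha(b)\le t\le\beta(b)\}$ over all $b\in\{0,1\}^N$ satisfying every $c_l(b)\le0$. By the Cook–Levin construction, a presentation can be computed in polynomial time whenever the cells can be recognized in nondeterministic polynomial time. Distances in this section refer to $\|\cdot\|_1$.

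LEMMA 5.1. *Let $M:=4rL$. From a presentation of $\Gamma$ one can compute in polynomial time a program with one concave square such that $(f_2,\dots,f_m)$ ranges over $[0,L]^r$ and*

$$\mathrm{env}(t)=-\sum_it_i+M\operatorname{dist}(t,\Gamma).\tag{13}$$

*Proof.* Put $U_k:=\sum_{l=1}^k3^lb_l$ and $W_k:=\sum_{l=1}^k3^l$, with $U_0=W_0=0$. Then $3^k-2W_{k-1}=3$. The variables are $t\in[0,L]^r$, $b\in I^N$, and $q,s,z$, subject to the linear constraints

$$q_i\ge\max\{0,\alpha_i(b)-t_i,t_i-\beta_i(b)\},\qquad s\ge\max\{0,\max_lc_l(b)\},$$

$$z_k\ge\max\{0,U_{k-1}-W_{k-1}(1-b_k)\}.$$

Bound $q,s,z$ above by a number exceeding all possible right-hand sides. Let $f_{i+1}:=t_i$ and

$$f_1:=-\sum_it_i+M\sum_iq_i+MrLs+M'\pi,\qquad \pi:=\sum_k(9^kb_k+2\cdot3^kz_k)-U_N^2,$$

where $M'>0$ is chosen below.

The constraints give $z_k\ge b_kz_k\ge b_kU_{k-1}-W_{k-1}b_k(1-b_k)$. Expanding $U_N^2$, we find

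$$\pi=\sum_k\big[9^kb_k(1-b_k)+2\cdot3^k(z_k-b_kU_{k-1})\big]\ge\sum_kb_k(1-b_k).\tag{14}$$

For binary $b$, the least feasible $z_k$ is $b_kU_{k-1}$, and then $\pi=0$.

Give $q$ and $s$ their least feasible values. Then $M\sum q_i+MrLs$ is Lipschitz in $b$, uniformly in $t$, with a positive constant of polynomial bit length that can be read from the data. Let $M'$ be twice this constant. By (14), $\pi$ is at least half the distance from $b$ to a nearest binary vector. Rounding $b$, and again choosing $q,s,z$ least, therefore does not increase $f_1$.

If a binary $b$ violates some inequality $c_l(b)\le0$, then $MrLs\ge MrL\ge M\operatorname{dist}(t,\Gamma)$. For the other binary vectors, $s=0$ and $\sum q_i$ is the distance from $t$ to the corresponding cell. This proves (13). ■

LEMMA 5.2. *For the program of Lemma 5.1, $Y_E$ and $\Gamma$ have the same number of connected components.*

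*Proof.* The set $Y_E$ is the graph of the continuous function (13) over

$$E:=\{t\in[0,L]^r:\mathrm{env}(t')>\mathrm{env}(t)\text{ whenever }0\le t'\le t,\ t'\ne t\}.$$

Formula (13) shows that $\Gamma\subseteq E$. If $t\in E$, then $\mathrm{env}(t)\le\mathrm{env}(0)=0$, so $\operatorname{dist}(t,\Gamma)\le1/4$. Distinct components of $\Gamma$ are at distance at least one and hence lie in distinct components of $E$. It remains to join each $t\in E$ to $\Gamma$ within $E$.

Let $t^*$ be a nearest point of $\Gamma$. If $t^*_i<t_i$, a small decrease of $t_i$ would decrease (13). Thus $t^*\ge t$, and every $\hat t$ on the segment from $t$ to $t^*$ satisfies

$$\mathrm{env}(\hat t)=\mathrm{env}(t)-(M+1)\|\hat t-t\|_1.$$

Suppose that $0\le t'\le\hat t$ and $\mathrm{env}(t')\le\mathrm{env}(\hat t)$. Let $t''$ be the componentwise minimum of $t'$ and $t$. Since (13) is $(M+1)$-Lipschitz,

$$\mathrm{env}(t'')\le\mathrm{env}(t')+(M+1)\|t'-t''\|_1\le\mathrm{env}(\hat t)+(M+1)\|\hat t-t\|_1=\mathrm{env}(t).$$

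As $t\in E$, we must have $t''=t$ and equality throughout. So $t\le t'\le\hat t$ and $\|t'-t\|_1=\|\hat t-t\|_1$, which gives $t'=\hat t$. Hence $\hat t\in E$. ■

One more lemma is needed for the bicriteria upper bound.

LEMMA 5.3. *Solvability is in NP for rational systems consisting of any number of weak linear inequalities and a fixed number of quadratic equations and weak or strict quadratic inequalities.*

*Proof.* Replace a quadratic inequality $g\ge0$ by $g=s^2$, and replace $g>0$ by $g=s^2$, $ss'=1$. Choose a solution whose set of tight linear inequalities is maximal under inclusion. Let $\mathcal A$ be the affine space on which these inequalities are tight. Let $Z$ be the connected component, containing this solution, of the solution set of the quadratic equations in $\mathcal A$.

The feasible part of $Z$ is closed in $Z$. It is also open in $Z$, since by maximality all other linear inequalities are strict there. So all of $Z$ is feasible. It suffices to guess the tight inequalities, apply Theorem 2.4 in $\mathcal A$, and test the resulting points. ■

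THEOREM 5.1. *For two criteria of degree at most two and linear constraints, deciding whether $Y_E$ is connected is $\Pi_2^p$-complete. It remains so for programs with one concave square.*

*Proof.* Consider a Boolean sentence $\forall a\,\exists w\,\phi(a,w)$, where $a\in\{0,\dots,2^k-1\}$ is written in binary. Let $\Gamma$ consist of the integers $0,\dots,2^k$ and the segments $[a,a+1]$ for which $\phi(a,\cdot)$ is satisfiable. It is connected exactly when the sentence is true. Lemmas 5.1 and 5.2 prove hardness.

For the upper bound, we claim that $y\in Y_E$ with $y_i>\min f_i$ is a plateau point for criterion $i$ exactly when every preimage of $y$ is a local minimizer of $f_i$ on $X$. Necessity follows from the continuity of $f_j$. Conversely, if $y$ is not a plateau point, there are $x_l\in X$ with $f_i(x_l)<y_i$ and $f_j(x_l)\le y_j+1/l$. A cluster point $x$ satisfies $F(x)\le y$, hence $F(x)=y$, and it is not a local minimizer.

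Next, a plateau point has a rational preimage of polynomial length. Take any preimage $x$, and let $\mathcal F$ be the face of $X$ containing $x$ in its relative interior. The points of $\mathcal F$ at which $\nabla f_i$ is orthogonal to $\mathcal F$ form a rational polytope $T$ of polynomial description length, and $x\in T$. For $x'\in T$,

$$f_i(x')-f_i(x)=\tfrac12(\nabla f_i(x')+\nabla f_i(x))\cdot(x'-x)=0.$$

Since $y$ is nondominated, $x$ minimizes $f_j$ on $T$. Theorem 2.5 gives the required preimage.

Guess this preimage and the index $i$. By Lemma 5.3, an NP oracle decides whether $y$ is dominated and whether $y_i>\min f_i$. By Theorem 2.5, some preimage of $y$ fails to be a local minimizer exactly when there are $x,x'\in X$ with

$$F(x)=y,\qquad\nabla f_i(x)\cdot(x'-x)\le0,\qquad f_i(x')<f_i(x).$$

Lemma 5.3 applies to this system as well. By Lemma 4.1, disconnectedness belongs to $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. ■

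We now add one linear criterion.

THEOREM 5.2. *For $\mathrm{MOP}(m,d)$ with fixed $m\ge3$ and $d\ge2$, deciding whether $Y_E$ is connected is PSPACE-complete. Hardness holds for programs with one concave square whose nondominated sets have at most two components.*

*Proof.* The set $Y_E$ is defined by a formula with $m$ free variables and two quantifier blocks. Theorem 2.2 gives a quantifier-free description of exponential size. Since $m$ is fixed, Theorem 2.3 then gives the cells of $Y_E$ and their adjacency graph. These computations, and a connectivity test on this graph, take parallel time polynomial in the original input. They can therefore be carried out in polynomial space.

For hardness it suffices to take $m=3$, since zero criteria can be added. Fix a quantified Boolean sentence with $k$ variables in prenex form. A *statement of level $l$* is the constant TRUE, a sentence obtained by assigning values to the first $k-l$ variables, or the negation of such a sentence. Statements of level zero can be evaluated in polynomial time.

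A statement $S$ of level $l\ge1$ has the form $S'\vee S''$ or $S'\wedge S''$, with $S',S''$ of level $l-1$. Here TRUE is written as a disjunction of two copies of itself. Set

$$(S_1,S_2,S_3):=\begin{cases}(S',S'',\mathrm{TRUE})&\text{for a disjunction},\\(S',\neg S'',S'')&\text{for a conjunction}.\end{cases}$$

In both cases,

$$S\iff(S_1\vee S_2)\wedge S_3,\qquad\text{and at least one of }S_1,S_2,S_3\text{ is true}.\tag{15}$$

Let $L_0:=1$ and $L_l:=2L_{l-1}+3$. We construct a grid set $\Gamma(S)\subseteq[0,L_l]^2$ containing the *terminals* $(0,0)$ and $(L_l,0)$, with two properties:

i. every component contains a terminal;

ii. the terminals lie in one component if and only if $S$ is true.

At level zero, take the two terminals, and add the segment between them if $S$ is true.

For $l\ge1$, write $L:=L_{l-1}$. Translate $\Gamma(S_1)$, $\Gamma(S_2)$, and $\Gamma(S_3)$ by $(1,0)$, $(1,L+1)$, and $(L+3,0)$, respectively. Add two wires. The *left wire* is the polygonal path

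$$(1,0),\ (0,0),\ (0,L+1),\ (1,L+1).$$

The *middle wire* is the segment from $(L+1,0)$ to $(L+3,0)$ together with the path

$$(L+1,L+1),\ (L+2,L+1),\ (L+2,0).$$

The three translated squares are disjoint, and the wires meet them only at their terminals. By induction, every point is connected to the left wire, the middle wire, or the right terminal $(2L+3,0)$. The two wires are connected to each other exactly when $S_1\vee S_2$ holds. The middle wire is connected to the right terminal exactly when $S_3$ holds. The first part of (15) gives (ii). The second shows that the middle wire always reaches a terminal, which gives (i).

For the original sentence $S$, the set $\Gamma(S)$ thus has one component if $S$ is true and two otherwise. Its coordinates have $O(k)$ bits. To test a cell for membership, check the wires and otherwise descend into the unique translated square containing the cell, if there is one. After at most $k$ steps, only a statement of level zero remains. So a presentation can be computed in polynomial time, and Lemmas 5.1 and 5.2 complete the proof. ■

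REMARK 5.1. In Lemma 5.1 one may instead require $b$ to be binary and omit $z$ and $\pi$. Hence Theorem 5.2 also holds for bounded mixed-binary linear programs.

COROLLARY 5.1. *Let $d\ge2$. For $\mathrm{MOP}(2,d)$, disconnectedness of $Y_E$ has a scalarization test, while connectedness has none unless $\exists\forall\mathbb R=\forall\exists\mathbb R$. For $m\ge3$, neither property has a scalarization test unless $\exists\forall\mathbb R=\mathrm{PSPACE}$, even on programs with one concave square.*

*Proof.* By Lemma 4.1, the conditions of Definition 4.1 give a test for disconnectedness, with $\delta$ and a preimage of $y$ as parameters. Every property with a scalarization test lies in $\exists\forall\mathbb R$. The remaining claims follow from Theorems 4.1 and 5.2 and the closure of PSPACE under complementation. ■

## 6. Example

The smallest network shows how the bicriteria argument breaks down. Take $S=\forall w\,\phi(w)$ with one Boolean variable, and suppose that $\phi(0)$ is true. Then

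$$(S_1,S_2,S_3)=(\phi(0),\neg\phi(1),\phi(1)).$$

The left wire runs through $(1,0),(0,0),(0,2),(1,2)$. The middle wire consists of $[2,4]\times\{0\}$ and the path $(2,2),(3,2),(3,0)$. The set $\Gamma$ also contains $(5,0)$ and those of the segments

$$[1,2]\times\{0\},\qquad[1,2]\times\{2\},\qquad[4,5]\times\{0\}$$

whose respective statements $S_1,S_2,S_3$ are true. Lemma 5.1, with $L=5$ and $M=40$, gives a program with three criteria and

$$\mathrm{env}(t)=-t_1-t_2+40\operatorname{dist}(t,\Gamma).$$

Let $\varepsilon=(3/2,1)$. For $0\le t\le\varepsilon$ the distance to $\Gamma$ is $\min\{t_1,t_2\}$. So $P(\varepsilon)$ has the value $-3/2$, whereas $\mathrm{env}(\varepsilon)=75/2$. Since $\varepsilon$ is the midpoint of $(0,0)$ and $(3,2)$, both in $\Gamma$, the classical dual value is $-5/2$.

With two criteria, a duality gap at a level where the envelope exceeds the primal value forces a plateau point, and hence disconnectedness. Here all three values are independent of $\phi(1)$. Yet $Y_E$ is connected if $\phi(1)$ is true, and it has two components if $\phi(1)$ is false.

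## 7. Conclusions

For compact polynomial programs of fixed degree at least two, the complexity of connectedness depends only on whether the fixed number of criteria is two or larger. With two criteria, disconnectedness has a witness at a single outcome, although deciding whether such a witness exists is as hard as any existential-universal question over the reals. With three criteria, a program that is linear except for one square can encode any polynomial space computation in its nondominated set. Unless $\exists\forall\mathbb R=\mathrm{PSPACE}$, the duality approach of TenHuisen and Wiecek therefore cannot be extended to a complete test of the kind in Definition 2.3.

Two matters are not settled here. For two cubic criteria with linear constraints, our results give only $\Pi_2^p$-hardness and membership in $\forall\exists\mathbb R$. Also, the results concern exact connectedness, and the reductions create separations that are exponentially or doubly exponentially small relative to the data. They do not rule out efficient scalarization tests at a prescribed coarse resolution.
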